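# Rank-three universality of the double fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double fused Lasso of Li, Kong and Su penalizes both the nuclear norm of a coefficient matrix and the differences of its successive rows. We ask which combinations of rank and change points it can select. Up to rank two, every combination that exists is selected with positive probability. At rank three the estimator performs exact arithmetic. For every real algebraic number $\alpha$ there is a matrix size at which a fixed ratio of four fitted jumps equals $\alpha$ on an open set of responses, for every design of full column rank and all positive tuning parameters. It follows that no finite sequence of polynomial-size singular value decompositions and fused Lasso solves computes the estimator. The same construction shows that finding its rank and jump signs is PosSLP-hard, that a selection event can have exponentially many components, and that some rank-three models are selected with probability zero even under oracle tuning.

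**MSC2020 subject classifications:** Primary 62J07, 90C25; secondary 14P10, 68Q17.

**Keywords and phrases:** Fused Lasso, Galois group, Mnëv universality, model selection, nuclear norm.

## 1. Introduction

Matrix-valued predictors arise when several features are followed over time. In the bike sharing data studied by Li, Kong and Su [16], a day is described by a matrix of hourly weather records and a vector of calendar variables. The model is

$$y_i=\langle X_i,B\rangle+\langle z_i,\gamma\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$

with $B\in\mathbb R^{m\times q}$ and $\gamma\in\mathbb R^p$. Their double fused Lasso regularized matrix regression (DFMR) estimator $(\hat B,\hat\gamma)$ solves

$$\min_{B,\gamma}\ \frac12\sum_{i=1}^n(y_i-\langle X_i,B\rangle-\langle z_i,\gamma\rangle)^2+R(B)+\Omega(\gamma),\tag{1.1}$$

where

$$R(B)=\lambda_1\|B\|_*+\lambda_2\|AB\|_1,\qquad \Omega(\gamma)=\lambda_3\|\gamma\|_1+\lambda_4\sum_{k\ge2}|\gamma_k-\gamma_{k-1}|,$$

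and $(AB)_{ij}=B_{i+1,j}-B_{ij}$ is the matrix of jumps. The purpose of $R$ is to select a rank and a set of change points together. We call $(\operatorname{rank}B,\operatorname{sign}(AB))$ the *pattern* of $B$, and we ask which patterns are selected.

Each penalty alone is well understood. With an orthonormal design, the nuclear norm requires one singular value decomposition [7], and the fused Lasso has a piecewise linear solution [10]. The patterns accessible to polyhedral norms are described in [20]. Polyhedral selection events are the basis of exact post-selection inference [11, 13]. For sums of penalties, [24] gave conditions under which proximal mappings compose, and [1] ruled out a class of formulas meant to hold for all pairs of convex functions. That result does not exclude a formula for a particular pair. Partial smoothness [15, 23] gives sufficient conditions for a pattern to be stable, and [8] established stability for generic perturbations of semialgebraic problems. These results do not say which patterns occur. For the related sum of the nuclear and $L_1$ norms, [9] related the rank and sparsity of extreme points.

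In this paper, we show that the behavior of DFMR changes at rank three. Already for $14\times13$ coefficient matrices and Gaussian noise, a fixed ratio of four fitted jumps equals $\sqrt2$ with positive probability. In general, the possible atoms of such ratios are exactly the real algebraic numbers, whereas at rank at most two all atoms are rational. We deduce obstructions to exact computation and to model selection, and we give a criterion for a pattern to have positive probability.

The encoding of arithmetic by points and lines is due to von Staudt and underlies Mnëv's universality theorem [17]. We borrow from [14, 21] the ideas of separating the constructions and shifting the variables apart. Rank-two sign patterns are known to have rational realizations [3], and rank-three patterns need not [12]. Our contribution is to determine when a fixed convex estimator lands exactly on such configurations for an open set of data, and to bound the size of that set. Galois obstructions were used for other problems in [4, 5]. General semidefinite programs have high algebraic degree [18] and are PosSLP-hard [22], but there the constraints are part of the input. Here the problem is unconstrained and strongly convex, and for a given size only the response varies.

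Section 2 states the universality theorem. Section 3 treats exact computation, Section 4 treats model selection, and Section 5 concludes. All proofs are in the Appendix.

We write $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the Frobenius, spectral, nuclear and entrywise $L_1$ norms. The proximal mapping is $Prox_R(Y)=\arg\min_B\{R(B)+\frac12\|B-Y\|_F^2\}$. The set of matrices with pattern $(r,S)$ is $\mathcal M(r,S)$. With $J=AB$, a *jump ratio* is a function of $B$ of the form $J_{ij}J_{i'j'}/(J_{ij'}J_{i'j})$.

## 2. Universality

### 2.1. Model reformulation

Let $H$ be the $n\times(mq+p)$ matrix with rows $(\operatorname{vec}(X_i)^T,z_i^T)$. We allow $p=0$. The following conditions are assumed throughout.

**Condition 1.** $H$ has full column rank.

**Condition 2.** The noise vector has a positive Lebesgue density on $\mathbb R^n$.

Condition 1 is implied by the hypotheses of the consistency result [16, Theorem 3.1]. Unless stated otherwise, $\lambda_1,\lambda_2>0$ and $\lambda_3,\lambda_4\ge0$ are fixed and arbitrary. The estimator is a semialgebraic function of $y$ and the tuning parameters. Hence each event considered below has positive probability if and only if it has nonempty interior.

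**Proposition 2.1.** *For all $\lambda_1,\dots,\lambda_4\geq 0$ there is a continuous, open, surjective, semialgebraic map $Y:\mathbb R^n\to\mathbb R^{m\times q}$ such that $\hat B(y)=Prox_R(Y(y))$. Its fibers have dimension $n-mq$.*

### 2.2. Arithmetic in the fitted jumps

An *arithmetic system* has constants $x_0=0$ and $x_1=1$, real unknowns $x_2,\dots,x_N$, and $s$ relations, each of the form

$$x_e=x_a+x_b-x_c\qquad\text{or}\qquad x_e=x_ax_b.\tag{2.1}$$

Indices may repeat. We require that every unknown occurs and that at least one relation is a product. The *Jacobian* is the derivative of the left sides minus the right sides with respect to the unknowns. The *order* of $x$ is the array of signs of $x_k-x_l$, $0\le k,l\le N$.

**Theorem 2.2.** *Let $\mathcal V\neq\emptyset$ be the set of solutions of an arithmetic system that have a given order. Put $m=N+4s+3$ and $q=6s+1$. There are a sign matrix $S$ and jump ratios $\phi=(\phi_2,\dots,\phi_N)$, independent of the design and tuning parameters, with the following properties.*

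*(a) $\phi$ is defined on all of $\mathcal M(3,S)$ and maps it onto $\mathcal V$.*

*(b) Suppose that the Jacobian has rank $s$ at $x\in\mathcal V$ and that all solutions near $x$ belong to $\mathcal V$. Then, for every neighborhood $\mathcal N$ of $x$ in $\mathcal V$, the event $\{\hat B\in\mathcal M(3,S),\ \phi(\hat B)\in\mathcal N\}$ has nonempty interior.*

The system $x_3=x_2x_2$, $x_3=x_1+x_1-x_0$ gives the $14\times13$ example of Section 1. The events in (b) need not be rare. Since $\hat B$ depends only on $H^Ty$, each has an interior point $H(\operatorname{vec}B^*,\gamma^*)$. For these true coefficients, its probability tends to one as the noise is scaled to zero.

**Theorem 2.3.** *For every real algebraic number $\alpha$ there are $m$, $q$ and a jump ratio $\psi$ such that, for all designs and tuning parameters,*

$$P\big(\operatorname{rank}\hat B=3,\ \psi(\hat B)=\alpha\big)>0.$$

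*Conversely, let $\psi$ be any rational function of $B$ with rational coefficients. If $P(\psi(\hat B)=\alpha)>0$, then $\alpha$ is algebraic. If $P(\operatorname{rank}\hat B\le2,\ \psi(\hat B)=\alpha)>0$, then $\alpha$ is rational.*

## 3. Exact computation

### 3.1. Closed-form solutions

Every subproblem of the DFMR algorithm in [16] has a closed-form solution. One may ask whether finitely many steps of this kind can solve (1.1).

Call a number *$d$-elementary* if it belongs to a finite tower of fields over $\mathbb Q$ in which each step adjoins a radical or a root of a polynomial of degree at most $d$. These numbers form a field. A finite algorithm with rational input returns only such numbers if it uses arithmetic, comparisons, radicals, fused Lasso proximal mappings, and eigenvalue or singular value decompositions of order at most $d$. Here bases of eigenspaces are computed by elimination and orthonormalization.

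**Theorem 3.1.** *Let $k\ge3$, $m=5k+9$ and $q=6k+7$. There is a nonempty open set of responses on which $\hat B$ has rank three and has an entry that is not $(2^k-1)$-elementary.*

Thus, for any rational design and tuning parameters, every such algorithm with $d<2^k$ fails on *all* rational responses in an open set, however many steps it takes.

### 3.2. Complexity analysis

Finding only the pattern is also hard. The problem PosSLP asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive. Every decision problem solvable in polynomial time with unit-cost rational arithmetic and comparisons reduces to it, including the comparison of sums of square roots [2].

**Theorem 3.2.** *Let $\lambda_1=\lambda_2=1$. Given a rational matrix $Y$ and a sign matrix $S$, deciding whether $Prox_R(Y)\in\mathcal M(3,S)$ is PosSLP-hard under polynomial-time Turing reductions.*

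This is the case $H=I$, $p=0$ of (1.1). Without the nuclear norm it is a convex quadratic program, which can be solved exactly in polynomial time.

## 4. Model selection

Let $B\in\mathcal M(r,S)$ have compact singular value decomposition $U\Sigma V^T$. The directions that preserve its rank and zero jumps to first order form the space $T_B\cap L_S$, where

$$T_B=\{UC_1^T+C_2V^T: C_1\in\mathbb R^{q\times r},\,C_2\in\mathbb R^{m\times r}\},$$
$$L_S=\{C:(AC)_{ij}=0\text{ whenever }S_{ij}=0\}.$$

Put $\mathcal M_d=\{B\in\mathcal M(r,S):\dim(T_B\cap L_S)=d\}$. We define the *defect* of a nonempty pattern by

$$\operatorname{def}(r,S)=\min\{d-\dim\mathcal M_d:\mathcal M_d\ne\emptyset\}.$$

**Theorem 4.1.** *Let $\mathcal M(r,S)\neq\emptyset$.*

*(a) The event $\{y:\hat B\in\mathcal M(r,S)\}$ has dimension $n-\operatorname{def}(r,S)$. It therefore has positive probability if and only if the defect is zero.*

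*(b) If $r\le2$, the defect is zero.*

*(c) For every $k\geq1$ there is an integer matrix $B^*$ of rank three, with $m,q=O(k)$, whose pattern has defect at least $k$. If $k\ge5$, then with probability one there is no $(\lambda_1,\dots,\lambda_4)\in[0,\infty)^4$ for which $\hat B$ has the pattern of $B^*$.*

Part (c) holds in particular when $B^*$ is the true coefficient, for every sample size. The estimator can then be consistent although no tuning rule recovers the rank and jump signs together.

Patterns of positive probability can also behave very differently from Lasso sign vectors, whose selection events are convex [13].

**Theorem 4.2.** *For every $k\geq1$ there is a pattern $(3,S)$, with $m,q=O(k)$, whose selection event has at least $2^k$ connected components of positive probability.*

## 5. Concluding remarks

A rank constraint turns zero jumps into incidences between points and lines, and the two nonsmooth penalties enforce these incidences exactly. This accounts for all the rank-three phenomena above. The results concern constructed patterns. They do not describe a typical fit, and they are compatible with fast approximate solution of (1.1). The proofs also apply, with one row fewer, when $A$ is the identity, which gives the sparse and low-rank penalty. We have not treated designs without full column rank or the logistic estimator of [16].

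## Appendix A: Appendix

### A.1. Proximal mapping and stable patterns

For convex $R$, both $Prox_R$ and $I-Prox_R$ are nonexpansive. Also

$$\partial\|B\|_*=\{UV^T+Z:U^TZ=0,\ ZV=0,\ \|Z\|_2\le1\}.$$

We have $\|A\|_2\le2$, and taking partial sums shows that $\|u\|\le m\|A^Tu\|$.

We use the following facts about semialgebraic sets and maps [6]. A set is a finite union of manifolds, and taking images does not increase dimension. If a map onto a set of dimension $a$ has fibers of dimension $b$ (at most $b$), its domain has dimension $a+b$ (at most $a+b$). In a set defined over $\mathbb Q$, the points with algebraic coordinates are dense.

Write a matrix of rank $r\ge1$ as $B_0=PQ^T$, where $P$ and $Q$ have $r$ columns. Then $(AB_0)_{ij}=\langle p_i,\ell_j\rangle$, where $p_i$ and $\ell_j$ are the rows of $AP$ and $Q$. A set $F$ of zero entries of $AB_0$ is *independent* if the derivative of

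$$\Psi(p,\ell)=(\langle p_i,\ell_j\rangle)_{(i,j)\in F}$$

has full row rank. Its adjoint sends a matrix $W$ supported on $F$ to $(WQ,W^TAP)$. Let $\nu>0$ be its smallest singular value, with $\nu=1$ if $F=\emptyset$. Put $\kappa=1+m(\|P\|_2+\|Q\|_2)/\nu$. If $B_0=U\Sigma V^T$, then $P=UU^TP$ and $Q=VV^TQ$, so

$$\|W\|_F\le\kappa\big(\|U^TA^TW\|_F+\|A^TWV\|_F\big)\tag{A.1}$$

for all $W$ supported on $F$.

The next lemma is a quantitative form of active-manifold identification [15]. It allows zero jumps outside $F$ and needs no lower bound on the nonzero jumps.

**Lemma A.1.** *Let $B_0\in\mathcal M(r,S)$ have smallest positive singular value $\sigma$, and let $F$ be independent. Suppose that, for some $0<\rho<\sigma$,*

$$\operatorname{rank}B=r,\quad (AB)_F=0,\quad\|B-B_0\|_F\le\rho\quad\Longrightarrow\quad\operatorname{sign}(AB)=S.\tag{A.2}$$

*Put $Y_0=B_0+\lambda_1UV^T+\lambda_2A^TS$. For all sufficiently small $\delta>0$, if $\|Y-Y_0\|_F\le\delta$, then $Prox_R(Y)$ lies in $\mathcal M(r,S)$ and within $\delta$ of $B_0$. When $\lambda_1=\lambda_2=1$, one may take*

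$$\delta=\min\Big\{\rho,\ \frac{\min(\sigma,1)}{400\kappa^2\sqrt q}\Big\}.$$

*Proof.* Define

$$R_0(B)=\lambda_1\|B\|_*+\lambda_2\|(AB)_F\|_1+\lambda_2\langle S,AB\rangle.$$

Since $S$ vanishes on $F$, we have $R_0\le R$, with equality when $\operatorname{sign}(AB)=S$. Moreover $Prox_{R_0}(Y_0)=B_0$. Let $B=Prox_{R_0}(Y)$. Then $Y-B=\lambda_1G+\lambda_2A^T(S+W)$, where $G\in\partial\|B\|_*$, $W$ is supported on $F$, and $W_{ij}\in\partial|(AB)_{ij}|$ on $F$. Nonexpansiveness gives

$$\|B-B_0\|_F\le\delta,\qquad\|\lambda_1(G-UV^T)+\lambda_2A^TW\|_F\le\delta.\tag{A.3}$$

Since $\langle G,B\rangle=\|B\|_*\ge\langle UV^T,B\rangle$, the singular triples $(\sigma_i,u_i,v_i)$ of $B_0$ satisfy

$$\sum_{i\le r}\sigma_i(1-u_i^TGv_i)=\langle UV^T-G,B_0\rangle\le\langle G-UV^T,B-B_0\rangle\le2\sqrt q\,\delta.$$

Both $\|Gv_i-u_i\|^2$ and $\|G^Tu_i-v_i\|^2$ are at most $2(1-u_i^TGv_i)$. Hence $\|GV-U\|_F$ and $\|U^TG-V^T\|_F$ are at most $\eta=2q^{1/4}\sqrt{\delta/\sigma}$. By (A.1) and (A.3),

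$$\lambda_2\|W\|_F\le2\kappa(\delta+\lambda_1\eta),\qquad\lambda_1\|G-UV^T\|_F\le\delta+2\lambda_2\|W\|_F.$$

For small $\delta\le\rho$, including the stated value, this gives $\|W\|_F<1$ and $\|G-UV^T\|_F<1$. The first inequality forces $(AB)_F=0$. The second shows that $G$ has at most $r$ singular values equal to one, so $\operatorname{rank}B\le r$. Equality holds because $\delta<\sigma$. By (A.2), $R(B)=R_0(B)$. Thus $B$ also minimizes the larger objective, and $B=Prox_R(Y)$. □

### A.2. A von Staudt construction

We represent points and lines of the projective plane by vectors in $\mathbb R^3$:

- the affine point $(u,u')$ by $(u,u',1)$;
- the direction of slope $t$ by $(1,t,0)$, and the vertical direction by $p_\infty=(0,1,0)$;
- the line of slope $t$ and intercept $u'$ by $(-t,1,-u')$;
- the vertical line with abscissa $u$ by $(1,0,-u)$, and the line at infinity by $\ell_\infty=(0,0,1)$.

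Incidence means orthogonality.

Fix an arithmetic system and a vector $x$, not necessarily a solution. Take the points $p_\infty$ and $p_k=(1,x_k,0)$ for $0\le k\le N$, and the line $\ell_\infty$. For each relation, write $a,b,c$ for the values of its inputs and $w$ for the value of its right side. Add a quadrangle with four affine points and six lines, where $\ell_{ij}$ passes through $o_i$ and $o_j$:

| Relation | $o_1$ | $o_2$ | $o_3$ | $o_4$ | Slopes of $\ell_{12},\ell_{13},\ell_{23},\ell_{24},\ell_{34},\ell_{14}$ |
|---|---|---|---|---|---|
| $w=a+b-c$ | $(0,0)$ | $(1,a)$ | $(0,a-c)$ | $(1,w)$ | $a,\ \infty,\ c,\ \infty,\ b,\ w$ |
| $w=ab$ | $(0,0)$ | $(1,a)$ | $(1-a,0)$ | $(1,w)$ | $a,\ 0,\ 1,\ \infty,\ b,\ w$ |

Translate the $g$th quadrangle by $g(K,K^2)$, where $K=5\xi$ and $\xi=\max_k|x_k|\ge1$. Coinciding points or lines are kept as separate objects. There are $m-1$ points and $q$ lines. Let $J(x)$ be their matrix of inner products. Let $B(x)$ have first row zero and satisfy $AB(x)=J(x)$.

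In one fixed product quadrangle, denote the horizontal line $\ell_{13}$ by $h$ and the vertical line $\ell_{24}$ by $v$. For any $B$ with $J=AB$, set

$$\phi_k(B)=\frac{J_{p_k,h}\,J_{p_1,v}}{J_{p_k,v}\,J_{p_1,h}}.$$

Then $\phi_k(B(x))=x_k$. With $o_1$ from the same quadrangle, the rows $p_0,p_\infty,o_1$ and columns $v,h,\ell_\infty$ of $J(x)$ form

$$\begin{pmatrix}1&0&0\\0&1&0\\-1&0&1\end{pmatrix}.\tag{A.4}$$

Its smallest singular value exceeds $1/2$. Hence $B(x)$ has rank three and $\sigma_3(B(x))>1/4$.

We distinguish three kinds of entries.

- The set $F$ contains the pairs $(p_k,\ell_\infty)$, including $k=\infty$, and eighteen pairs for each quadrangle. Twelve put its points on its lines. Six pair each line with the direction listed in the table, except that $\ell_{14}$ is paired with $p_e$, where $x_e$ is the left side of the relation. Thus $J(x)_F=0$ exactly when $x$ is a solution.
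- The *anchors* are the entries pairing a finite-slope $p_k$ with a vertical line, $p_\infty$ with a line of finite slope, an affine point with $\ell_\infty$, or $p_1$ with $h$. These equal $1$. We also count as anchors the entries $(o_1,\ell_{24})$ within each quadrangle, which equal $-1$.
- The *cross entries* pair a point of one quadrangle with a line of another.

**Lemma A.2.** *Each entry of $J(x)$ other than a cross entry is given by a fixed formula. It is a constant, or a product of at most two differences of numbers among $x_0,\dots,x_N$ and the right sides $w$. If $x$ is a solution, a cross entry between a point of quadrangle $g$ and a line of quadrangle $g'$ has the sign of $g-g'$ and absolute value at least one. In particular, the order of a solution $x$ determines $\operatorname{sign}J(x)$, and conversely.*

*Proof.* The inner product of a direction and a line is $0$, $1$ or a difference of slopes. Within a quadrangle, $\langle o_i,\ell_{jk}\rangle=\langle o_i-o_j,\ell_{jk}\rangle$. For $i\neq j$, the vector $o_i-o_j$ is the direction of $\ell_{ij}$ multiplied, up to sign, by one of $1$, $a$, $1-a$, $a-c$, $w-a$. This proves the first claim.

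For a solution, the coordinates in the table have absolute value at most $2\xi$. A cross entry with a line of slope $t$ is therefore within $8\xi^2$ of $(g-g')K(K-t)$, and $K(K-t)\ge20\xi^2$. With a vertical line it is within $4\xi$ of $5\xi(g-g')$. Finally, every $x_l$ is the slope of some line, so every $x_k-x_l$ is an entry. □

**Lemma A.3.** *Suppose that $B$ has rank three, $(AB)_F=0$, and the anchors of $AB$ have the correct signs. Then $x=\phi(B)$ is a solution. Moreover, $B=PQ^T$, where the rows of $AP$ and $Q$ are positive multiples of the points and lines constructed from $x$, after a translation and a positive dilation of each quadrangle. In particular, $AB$ and $J(x)$ have the same signs outside the cross entries.*

*Proof.* Start with any rank-three factorization. The submatrix in position (A.4) is triangular with positive diagonal. We may therefore change coordinates so that $p_0,p_\infty,o_1$ is the standard basis. The vectors $\ell_\infty$, $v$ and $h$ then have the forms $(0,0,+)$, $(+,0,*)$ and $(0,+,0)$.

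It follows that $p_k=(+,*,0)$ for finite $k$ and $p_1=(+,+,0)$. Rescale the second coordinate to make $p_1$ a positive multiple of $(1,1,0)$. Then $p_k$ is a positive multiple of $(1,\phi_k(B),0)$. The anchors show that all remaining vectors are positive multiples of affine points, lines of finite slope, or vertical lines, as intended.

In each quadrangle, $\ell_{24}$ lies at some distance $\tau>0$ to the right of $o_1$. The incidences fix all six slopes. They then determine $o_2$, $o_3$ and $o_4$ in turn as intersections of nonparallel lines. The result is the quadrangle of the table, dilated by $\tau$ and translated. In particular $o_4-o_1=\tau(1,w)$. Since $\ell_{14}$ has slope $x_e$, we get $x_e=w$. □

**Lemma A.4.** *At a solution $x$, every $s\times s$ minor of the Jacobian of the system equals, up to sign, an $|F|\times|F|$ minor of the derivative of $\Psi$. Thus $F$ is independent if the Jacobian has rank $s$.*

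*Proof.* Set aside the $s$ equations $\langle p_e,\ell_{14}\rangle=0$. We match the others with coordinates.

Match $\langle p_k,\ell_\infty\rangle=0$ with the third coordinate of $p_k$. In each quadrangle, keep $o_1$ fixed and match $\langle p_\infty,\ell_{24}\rangle=0$ with the second coordinate of $\ell_{24}$. Then take

$$\ell_{12},\ \ell_{13},\ o_2,\ \ell_{23},\ o_3,\ \ell_{34},\ o_4,\ \ell_{14}$$

in this order. Each has two equations involving earlier objects. Match them with coordinates $1,2$ for a point, $1,3$ for a line of finite slope, and $2,3$ for a vertical line.

The resulting square derivative is block triangular, and each diagonal block has determinant $\pm1$. Indeed, a line joins an affine point to a direction, or joins two points whose abscissas differ by one. A point lies on a vertical line and a line of finite slope, or on lines of slopes $0$ and $1$.

Now vary $s$ of the unknowns $x_k$, the second coordinates of the $p_k$, and solve the matched equations with all other coordinates fixed. This gives the construction at the new $x$ with the original translations. The equations set aside become $x_e-w=0$. The Schur complement formula proves the claim. □

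### A.3. Proofs

*Proof of Proposition 2.1.* By strong convexity, the solution $(B,\gamma)$ is unique and continuous in $y$. It is characterized by

$$H^T\big(y-H(\operatorname{vec}B,\gamma)\big)=(\operatorname{vec}G,g),\qquad G\in\partial R(B),\quad g\in\partial\Omega(\gamma).$$

Put $Y(y)=B+G$. This map is continuous and semialgebraic, and $B=Prox_R(Y(y))$. Given $Y'$, let $B'=Prox_R(Y')$, $G'=Y'-B'$ and

$$y'=y+H(\operatorname{vec}(B'-B),0)+H(H^TH)^{-1}(\operatorname{vec}(G'-G),0).$$

The optimality condition shows that $Y(y')=Y'$. Also $y'\to y$ as $Y'\to Y(y)$. Thus the map is surjective and open.

On a fiber, $B$ and $G$ are fixed. Since $\gamma=Prox_\Omega(\gamma+g)$, the fiber is in semialgebraic bijection with $\mathbb R^p\times\ker H^T$, through $\gamma+g$ and the projection of $y$ onto $\ker H^T$. Its dimension is $n-mq$. □

*Proof of Theorem 2.2.* By Lemma A.2, $S=\operatorname{sign}J(x)$ is the same for all $x\in\mathcal V$. Since $\phi(B(x))=x$, the image of $\mathcal M(3,S)$ contains $\mathcal V$. Conversely, for $B\in\mathcal M(3,S)$, Lemma A.3 shows that $\phi(B)$ is a solution with the order recorded in $S$. This proves (a).

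For (b), take $B_0=B(x)$. The set $F$ is independent by Lemma A.4. If $\|B-B_0\|_F\le1/4$, every jump changes by at most $1/2$, so anchors and cross entries keep their signs. If also $\operatorname{rank}B=3$ and $(AB)_F=0$, Lemma A.3 applies. For $B$ close enough to $B_0$, the solution $\phi(B)$ lies in $\mathcal V$, and so $\operatorname{sign}(AB)=S$. This is (A.2). Lemma A.1, continuity of $\phi$ and Proposition 2.1 finish the proof. □

We record one observation for repeated use. Suppose that one unknown $t$ is free, each other unknown is defined by one relation from earlier variables, and one further relation reads $f(t)=0$ after substitution. Triangular elimination shows that the Jacobian is square with determinant $\pm f'(t)$. A simple root therefore gives an isolated solution, to which Theorem 2.2(b) applies with $\mathcal N$ a single point.

*Proof of Theorem 2.3.* Let $f\in\mathbb Z[t]$ be irreducible with $f(\alpha)=0$. Build its coefficients from $0$ and $1$, evaluate it by Horner's rule, and set the result equal to zero. The preceding observation gives the first claim.

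For the converse, there are finitely many patterns. Hence some event $\{\psi(\hat B)=\alpha,\ \hat B\in\mathcal M(r,S)\}$ has nonempty interior, with $r\le2$ in the last case of the theorem. By Proposition 2.1, the corresponding event for $Prox_R$ has an interior point $Y$. Write

$$Y=B+\lambda_1(UV^T+Z)+\lambda_2A^TW,\qquad B=Prox_R(Y),$$

using the optimality condition. For $B'=U'\Sigma'V'^T\in\mathcal M(r,S)$, put

$$Y'=B'+\lambda_1\big(U'V'^T+(I-U'U'^T)Z(I-V'V'^T)\big)+\lambda_2A^TW.$$

Then $Prox_R(Y')=B'$, and $Y'\to Y$ as $B'\to B$. So $\psi=\alpha$ on a neighborhood of $B$ in $\mathcal M(r,S)$. That neighborhood contains an algebraic point, and therefore $\alpha$ is algebraic.

For $r\le2$ it contains a rational point. This is clear for $r\le1$. For $r=2$, write $B=PQ^T$ and join nonzero vectors $p_i$ and $\ell_j$ when they are orthogonal. In each component of this graph, $p_i=a_iu$ and $\ell_j=b_ju^\perp$ for one $u\in\mathbb R^2$. Approximate $u$, the $a_i$, the $b_j$ and the first row of $P$ by rationals, keeping zero vectors zero. A sufficiently close approximation has the same pattern. Hence $\alpha\in\mathbb Q$. □

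*Proof of Theorem 3.1.* Put $d=2^k$ and $f(t)=t^d-t-1$. Use the relations $x_{j+1}=x_jx_j$ for $2\le j\le k+1$, and $x_{k+2}=x_2+x_1-x_0$. Here $N=k+2$ and $s=k+1$, which gives the stated sizes. The root $\alpha\in(1,2)$ of $f$ is simple. So $\hat B$ has rank three and $\phi_2(\hat B)=\alpha$ on an open set. It suffices to show that $\alpha$ is not $(d-1)$-elementary.

The Galois group of $f$ over $\mathbb Q$ is the symmetric group $\mathfrak S_d$ [19]. Any admissible tower can be enlarged, by adjoining roots of unity and splitting fields, so that each step is Galois with a group that is abelian or has order at most $(d-1)!$. Let $\Gamma_i$ be the Galois group of $f$ over the $i$th field. Then $\Gamma_{i+1}$ is normal in $\Gamma_i$, and $\Gamma_i/\Gamma_{i+1}$ is a quotient of the group of that step.

Suppose $\Gamma_i$ contains the alternating group $\mathfrak A_d$. Since $d\ge8$, the subgroup $\Gamma_{i+1}$ either contains $\mathfrak A_d$ or is trivial. It cannot be trivial, because $\Gamma_i$ is nonabelian and has order greater than $(d-1)!$. By induction, $f$ stays irreducible throughout the tower, which therefore does not contain $\alpha$. □

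*Proof of Theorem 3.2.* **Step 1.** Represent each value of the given program as a fraction $a/b$ with $b>0$. Start from $1=(1/2)/(1/2)$ and use

$$\frac ab\pm\frac{a'}{b'}=\frac{ab'\pm a'b}{bb'},\qquad\frac ab\cdot\frac{a'}{b'}=\frac{aa'}{bb'}.$$

All numerators and denominators stay in $[-1/2,1/2]$. We obtain a system of linear size that begins with $x_1=x_2+x_2-x_0$ and $x_3=x_2x_2$, and defines each later unknown from earlier variables. It suffices to find the order of its unique solution.

We do this for the initial subsystems with unknowns $x_2,\dots,x_j$, by induction on $j$. The case $j=3$ is immediate. Each subsystem has a unique solution $x$, has $\xi=1$, and has Jacobian determinant $\pm2$.

**Step 2.** Apply Lemma A.1 to $B_0=B(x)$ for the $j$th subsystem. We have $\sigma>1/4$. Since the solution is unique, the proof of Theorem 2.2 gives (A.2) with $\rho=1/4$. By Lemma A.4, the derivative of $\Psi$ has a maximal minor equal to $\pm2$. Its size and entries are $O(j)$, so $\nu\ge2^{-O(j\log j)}$. Thus Lemma A.1 holds with a computable $\delta=2^{-O(j\log j)}$.

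The vector $x$ can be approximated to polynomially many bits in polynomial time, since each operation increases absolute errors by a bounded factor. The same holds for $P$, $Q$ and $B_0$. It also holds for the polar factor $UV^T$, since $B_0$ has rank three, polynomially bounded norm and $\sigma>1/4$.

**Step 3.** Given the order of $x_0,\dots,x_{j-1}$, there are at most $2j+1$ ways to insert $x_j$. Each candidate order gives a different sign matrix $S'$ through the formulas of Lemma A.2, with each $w$ replaced by its $x_e$. Compute a rational $Y'$ within $\delta$ of $B_0+UV^T+A^TS'$, and ask whether $Prox_R(Y')\in\mathcal M(3,S')$.

For the true order the answer is yes, by Lemma A.1. For any other order the answer is no, because Lemma A.3 and uniqueness of the solution show that $\mathcal M(3,S')$ is empty. Polynomially many queries therefore determine the full order. □

*Proof of Theorem 4.1.* (a) The fiber of $Prox_R$ over $B$ is $B+\partial R(B)$. Its affine hull is parallel to $T_B^\perp+L_S^\perp=(T_B\cap L_S)^\perp$. Hence $Prox_R^{-1}(\mathcal M_d)$ has dimension $\dim\mathcal M_d+mq-d$. Take the maximum over $d$ and apply Proposition 2.1. If $\lambda_1$ or $\lambda_2$ vanishes, the same argument gives dimension at most $n-\operatorname{def}(r,S)$.

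(b) For $r=0$, we have $Prox_R(Y)=0$ whenever $\|Y\|_2<\lambda_1$. For $r\in\{1,2\}$, take $B_0=PQ^T\in\mathcal M(r,S)$. If the $p_i$ do not span $\mathbb R^r$, replace every zero $\ell_j$ by a nonzero vector orthogonal to all $p_i$. This preserves the pattern.

Form $F$ from three kinds of pairs. Pair each zero $p_i$ with $r$ independent vectors $\ell_j$. Pair each zero $\ell_j$ with $r$ independent vectors $p_i$. Finally, add a spanning forest of the orthogonality graph on the nonzero vectors; this forest has no edges if $r=1$.

Suppose that $W$ is supported on $F$, $WQ=0$ and $W^TAP=0$. The equations at the zero vectors show that $W$ vanishes on the first two kinds of pairs. Removing leaves one at a time shows that it vanishes on the forest. So $F$ is independent.

A nearby rank-$r$ matrix has nearby factors. If its jumps vanish on $F$, the zero vectors remain zero. In $\mathbb R^2$, orthogonality along the forest implies orthogonality of all pairs $(p_i,\ell_j)$ in each component. The nonzero jumps keep their signs. Thus (A.2) holds, and Lemma A.1, Proposition 2.1 and (a) give defect zero.

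(c) Put $c_j=4j-1$. Generate the constants $2,4,\dots,8k+8$ by addition. From these, generate $c_j^2-1=(c_j-1)(c_j+1)$, its negative, and $-c_j^2$, for $j\le k$. Add unknowns $u_j,u_j'$ and relations

$$u_j'=u_j+0-2c_j,\qquad -c_j^2=u_ju_j'.$$

This system has size $O(k)$. Its only solution has $u_j=c_j$ and $u_j'=-c_j$, because the relations imply $(u_j-c_j)^2=0$. No other variable takes these values, since $c_j\equiv3$ and $c_j^2\equiv1\pmod4$. Let $B^*=B(x)$. This is an integer matrix; write $(3,S)$ for its pattern.

Take any $B\in\mathcal M(3,S)$, factored as in Lemma A.3. For one index $j$, replace $(u_j,u_j')$ by $(c_j+t,-c_j+t)$. Keep all positive multiples, translations, dilations and the first row of $P$ fixed. This gives a smooth curve $B_j(t)$ of rank-three matrices through $B$.

Only two right sides change, to $-c_j+t$ and $-c_j^2+t^2$. Therefore every difference in Lemma A.2 that vanishes at $t=0$ is $O(t^2)$. The cross entries are nonzero at $t=0$. It follows that $B_j'(0)\in T_B\cap L_S$.

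The $k$ jump ratios that read off $u_1,\dots,u_k$ have the identity matrix as their derivative on $B_1'(0),\dots,B_k'(0)$. Yet they are constant on $\mathcal M(3,S)$. So the tangent space at $B$ of any manifold contained in $\mathcal M(3,S)$ has codimension at least $k$ in $T_B\cap L_S$. This gives $\dim\mathcal M_d\le d-k$ for every nonempty $\mathcal M_d$, and the defect is at least $k$.

By the proof of (a), the set of $(y,\lambda_1,\dots,\lambda_4)$ producing this pattern has dimension at most $n-k+4$. For $k\ge5$, its projection to $\mathbb R^n$ is a null set. □

*Proof of Theorem 4.2.* Again put $c_j=4j-1$, and let $e_j=1-c_{j+1}-2c_j^2$. As above, the even constants $2c_j$, $e_j$ and $c_{k+1}+1$ can be generated by $O(k)$ relations with even intermediate values. Let $u_1$ be free. For $1\le j\le k$ impose

$$u_j'=u_j+0-2c_j,\qquad u_j''=u_ju_j',\qquad u_{j+1}=u_j''+u_j''-e_j,$$

and close the system with $u_{k+1}=(c_{k+1}+1)+0-1$.

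With $t_j=u_j-c_j$, these relations say that $t_{j+1}=2t_j^2-1$ and $t_{k+1}=0$. Thus $t_1$ is one of the $2^k$ simple roots of the Chebyshev polynomial of degree $2^k$, and every $|t_j|<1$.

The variables $u_j$, $u_j'$ and $u_j''$ lie at distance less than one from $c_j$, $-c_j$ and $-c_j^2$, respectively. These centers are distinct odd integers different from $1$. All other variables are constants that are even or equal to $1$. Hence all $2^k$ solutions have the same order and give the same pattern $(3,S)$.

By Theorem 2.2(a), the continuous map $y\mapsto\phi(\hat B(y))$ takes finitely many values on the selection event. It is therefore constant on each connected component. By Theorem 2.2(b), each of the $2^k$ values is taken on an open ball. These balls lie in different components. □
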